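# Inverter Networks Can Require Exponential Time-scale Separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much time-scale separation is needed for a singular perturbation analysis of a grid-following inverter network to be valid. We use the full-order model of Jafarpour, Purba, Johnson, Dhople, and Bullo, whose stability condition concerns all values of a parameter $\epsilon$ below an unspecified threshold. For every inverter design with a stable phase-locked loop (PLL), every $\rho>1$, and all large $n$, we construct two networks of $n$ identical inverters from a finite set of lines and loads that does not depend on $n$. Both are lightly loaded and satisfy that condition, and their PLL boundary layers and reduced models have size-independent stability margins. Their admittance matrices agree at the nominal frequency to any prescribed order. The first network is stable for all $\epsilon\le\epsilon_0$, with $\epsilon_0$ independent of $n$. The second has linearly many unstable eigenvalues whenever $\rho^{-n}\le\epsilon\le\epsilon_0$. Conversely, for bounded parameters and degrees and uniform margins, a separation exponential in the number of buses always suffices. The examples are worst-case constructions, with either near-resonant grid connections or a lightly damped PLL.

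## I. Introduction

*Problem description and motivation.* Singular perturbation is attractive for inverter networks because it replaces a very large model by a few small ones. Jafarpour et al. [1] apply it to 13th-order grid-following inverters connected by dynamic lines. They separate the electrical dynamics, the PLLs, and the power integrators by successive factors of $\epsilon$. Their condition consists of a loading bound, a PLL inequality, and Hurwitzness of a $2n\times2n$ matrix $M$. Its conclusion is stated for $\epsilon\le\epsilon^*$, and they note that $\epsilon^*$ is difficult to compute. For large networks, one would like to improve this to a threshold that is independent of $n$, or at worst inverse polynomial in $n$, whenever the small models have uniform margins. We show that this is impossible.

General estimates of the threshold are sufficient conditions [2]. So are the gain bounds of [3] for grid-forming inverters with line dynamics and the model-validity certificate of [4]. Quasi-static network models are known to fail in particular systems [5], [6], and [5] proposes a first-order correction. Grid-following networks with identical converter admittances and a common $R/L$ ratio split into single-converter problems [7], while heterogeneous networks can be certified by gain and phase conditions [8]. To our knowledge, no earlier result shows that the necessary separation can grow exponentially while the components and the margins of the reduced models stay fixed.

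Our construction draws on ideas from other areas. Exponential amplification along a one-way chain is familiar from vehicle strings [9]. The sensitivity of such a chain to a link between its ends is a standard pseudospectral effect [10] and underlies non-Hermitian sensors [11]. Transport whose direction depends on the quadrature of the signal appears in [12]. Null circuits are classical [13], and we locate eigenvalues by a compactness argument of the kind used in [14]. The task here is to realize these effects with passive reciprocal lines and a given inverter, at a lightly loaded equilibrium, and to control the full-order dynamics.

*Contributions.* First, we prove that the required separation $1/\epsilon^*$ can exceed $\rho^n$, for every inverter design with a stable PLL (Theorem 5). Second, we prove that exponential separation suffices when parameters, degrees, and margins are uniformly bounded (Theorem 4). Third, within the same parameter bounds, we locate the onset of the effect up to a factor that does not depend on the design. A size-independent threshold exists if the grid strength is at least twice the peak gain of the PLL, whereas our examples have strength at least a fixed fraction of that gain. Finally, we show that no correction of the quasi-static network model to a fixed order can detect the instability (Corollary 7).

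*Paper organization.* Sections II and III present the inverter and the network. Section IV contains the two theorems and their corollaries. Two auxiliary lemmas are in the Appendix.

*Notation.* We write $j=\sqrt{-1}$, $\mathbb C_+=\{s:\operatorname{Re}s\ge0\}$, $[x]=\operatorname{diag}(x)$, and $E=\operatorname{diag}(1,0)$. Norms are Euclidean unless marked otherwise.

A complex signal stands for a pair of real signals. If $A_1,A_2$ have real coefficients, then the transfer matrix $A=A_1+jA_2$ acts on such pairs as
$$A_1(s)\otimes I_2+A_2(s)\otimes\begin{pmatrix}0&-1\\1&0\end{pmatrix}.$$
This matrix is unitarily similar to $A(s)\oplus\overline{A(\bar s)}$, so norm bounds on $\mathbb C_+$ pass between the two forms. All matrices named $K$ are $2n\times2n$ matrices with $2\times2$ blocks.

## II. Model of a Grid-following Inverter

We use equations (1)–(4) of [1] in complex notation, with the grid voltage and the nominal angular frequency normalized to one. Let $v$ and $i_o$ be the terminal voltage and output current in the global frame, and let $i_l$ be the inductor current in the PLL frame. The set-point is $\sigma=\frac23(p^{\rm ref}-jq^{\rm ref})$. The PLL, the power controller, and the current controller with its $LC$ filter obey
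$$\tau_P\dot v_P=\epsilon\big(\operatorname{Im}(e^{-j\delta}v)-v_P\big),\quad T_P\dot\phi_P=\epsilon v_P,\quad \tau_P'\dot\delta=\epsilon(v_P+\phi_P),\tag{1}$$
$$\tau_s\dot\sigma_{\rm avg}=\epsilon(\bar vi_o-\sigma_{\rm avg}),\quad \tau_s'\dot\phi_s=\epsilon^2(\sigma-\sigma_{\rm avg}),\quad \tilde i=\phi_s+\epsilon^{-1}T_s\dot\phi_s,\tag{2}$$
$$\dot\gamma=\tilde i-i_l,\quad L_f\,\frac{di_l}{dt}=k_p\dot\gamma+k_i\gamma-e^{-j\delta}v,\quad b(\dot v+jv)=e^{j\delta}i_l-i_o.\tag{3}$$
Here $b$ is the filter capacitance and $0<\epsilon\le1$. A *design* is a choice of the ten positive constants in (1)–(3) with $T_P>\tau_P$.

Decreasing $\epsilon$ slows the outer loops and leaves the hardware unchanged. In the time variable $\epsilon^2t$, the electrical time constants are of order $\epsilon^2$, those of the PLL and the power filter are of order $\epsilon$, and that of the power integrator is of order one. This is the scaling used in [1].

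At voltage magnitude $V$, define
$$H(\lambda)=\frac{V(1+T_P\lambda)}{\tau_P'T_P\lambda^2(1+\tau_P\lambda)+V(1+T_P\lambda)},$$
$$W(\mu)=\frac1{1+\tau_s'\mu/V},\qquad y_c(s)=\frac{s}{L_fs^2+k_ps+k_i}.$$
By the Routh–Hurwitz criterion, $H$ is stable exactly when $T_P>\tau_P$. The *peak gain* of the PLL is $\Gamma=\sup_{\mathbb C_+}|H|\ge1$. For a network, $\Gamma$ denotes the largest peak gain of its inverters.

## III. Model for the Grid-tied Network

### A. Network Model and Equilibrium Points

As in [1], the network is a connected graph with one grid bus and $N$ other buses. Of these, $n$ carry inverters and the rest carry resistive loads. Line $e$ has impedance $R_e+(s+j)L_e$ in the rotating frame, so $s=0$ corresponds to the nominal frequency. Any number with positive real part and negative imaginary part is the admittance of a line at $s=0$.

Let $Y(s)$ be the Kron-reduced admittance matrix at the inverter buses, and let $w$ be the steady voltage when $i_o=0$. A solution of the power-flow equation $[\bar v]Y(0)(v-w)=\sigma$ determines an equilibrium with $\delta_k=\arg v_k$. We regard this equilibrium as part of the network. The network is *stable* if the Jacobian $\mathcal A$ of the full-order dynamics is Hurwitz there. Its threshold $\epsilon^*$ is the largest number in $[0,1]$ such that it is stable for all $0<\epsilon<\epsilon^*$.

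Put $V_k=|v_k|$ and $\sigma_k^\pm=\sigma_k\pm jb_kV_k^2$. Write a voltage perturbation as $\Delta v=[v]x$ with $x=u+j\theta$, and define
$$\begin{aligned}
K_1(s)x&=[\bar v]\big(Y(s)+[(s+j)b+y_c(s)]\big)[v]x,\\
K_2(\lambda)x&=K_1(0)x-j[\sigma^+H(\lambda)]\theta,\\
K_3(\mu)x&=K_1(0)x-j[\sigma^+]\theta+[\sigma^-W(\mu)]u.
\end{aligned}$$
These are the characteristic matrices of the electrical boundary layer, the PLL boundary layer, and the reduced model.

Besides $T_P>\tau_P$, the condition of [1] has two parts. The first is that the *loading*
$$\big\|[\bar w]Y(0)^{-1}[\bar w]^{-1}[\sigma]\big\|_\infty$$
is at most $1/4$. The equilibrium considered is the one with $\|v-w\|_\infty\le\frac12\|w\|_\infty$. The second is that $M$ is Hurwitz. Up to an orthogonal change of coordinates and a positive factor, $M$ is the real-linear map given by
$$-M[\tau_s']\phi=[V]\phi-j[bV^2]x+[\sigma]\bar x,\qquad x=K_1(0)^{-1}[V]\phi.\tag{4}$$

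The layers in [1] omit the effect of the PLL angles on the network voltages, which $K_2$ and $K_3$ retain. We therefore do not invoke the stability theorem of [1]. Our examples pass both its test and the test based on $K_2$ and $K_3$.

**Definition 1 (Regularity, margin, and strength).**

1. A network is *$B$-regular* if every bus other than the grid bus has degree at most $B$, every $|\sigma_k|\le B$, and the following all lie in $[1/B,B]$: the line, load, and design parameters, the differences $T_P-\tau_P$, and the magnitudes $V_k$.
2. It has *margin* $\alpha>0$ if $\det K_2$ and $\det K_3$ have no zeros with real part greater than $-\alpha$.
3. Its *strength* is the smallest singular value of $K_1(0)$ divided by $\max_{k,\pm}|\sigma_k^\pm|$.

The strength is a short-circuit ratio that accounts for the filter capacitors.

### B. Linearized Dynamics

**Lemma 2.** For each $B$ there is a constant $C$ such that the following hold for every $B$-regular network, every $\epsilon\le1/C$, and all $s\in\mathbb C_+$.

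(i) The eigenvalues of $\mathcal A$ in $\mathbb C_+$ are, with multiplicity, the zeros of $\det K$ for a matrix $K(s)$ that is analytic on $\mathbb C_+$. The difference $K-K_1$ is block diagonal and depends only on $\epsilon$, the designs, $V$, and $\sigma$.

(ii) The matrix $K(s)$ is within $C\sqrt\epsilon$ of

- $K_1(s)$, if $|s|\ge\epsilon^{1/2}$;
- $K_2(s/\epsilon)$, if $\epsilon^{3/2}\le|s|\le\epsilon^{1/2}$;
- $K_3(s/\epsilon^2)$, if $|s|\le\epsilon^{3/2}$.

(iii) $\|K_1(s)^{-1}\|\le C(1+\|K_1(0)^{-1}\|)^2$.

*Proof.* The constant $C$ may change from line to line. On $\mathbb C_+$, the line admittances are bounded, Lipschitz, and have positive real part. The load block of the nodal admittance matrix has Hermitian part at least $I/B$. Since the degrees are bounded, the Schur complement $Y(s)$ is bounded and Lipschitz with constant $C$. Its Hermitian part is positive semidefinite.

Regarding part (i), put $\lambda=s/\epsilon$ and $\mu=s/\epsilon^2$, and drop the inverter index. Equation (1) gives $\Delta\delta=H(\lambda)\theta$. By (3), the measured power is $\bar ve^{j\delta}i_l-b\bar v(\dot v+jv)$, and its variation is
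$$\Delta\sigma=V\Delta i_l+\sigma^-u-j\sigma^+(1-H)\theta-bV^2sx.$$
The power and current controllers give
$$\frac{\tau_s'\mu}{V}\Big(V\Delta i_l+V^2y_c(x-jH\theta)\Big)=-\varphi\,\Delta\sigma,\qquad
\varphi=\frac{(k_ps+k_i)(1+T_s\lambda)}{(L_fs^2+k_ps+k_i)(1+\tau_s\lambda)}.$$
The current balance at the bus is
$$K_1(s)x=V\Delta i_l+j\sigma^+H\theta+V^2y_cx.$$

Since $|\varphi-1|\le C|\lambda|=C\epsilon|\mu|$, we have $|\varphi+\tau_s'\mu/V|\ge\frac12|1+\tau_s'\mu/V|$ for small $\epsilon$. Hence $W_\epsilon=\varphi/(\varphi+\tau_s'\mu/V)$ is analytic on $\mathbb C_+$, and
$$|W_\epsilon|\le C/(1+|\mu|),\qquad |W_\epsilon-W(\mu)|\le C\epsilon.$$
Eliminating $\Delta i_l$ leaves $K(s)x=0$, where
$$\begin{aligned}
K(s)x={}&K_1(s)x-j\sigma^+H\theta+\sigma^-W_\epsilon u\\
&-W_\epsilon V^2(bs+y_c)x-j\big(W_\epsilon(1-H)\sigma^++(1-W_\epsilon)HV^2y_c\big)\theta.
\end{aligned}\tag{5}$$
The eliminated subsystems are the dissipative line network, the PLLs, and the control loops just considered. None is singular on $\mathbb C_+$. The Schur determinant formula therefore proves (i).

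Regarding part (ii), we have $|H|\le C/(1+|\lambda|)$, $|1-H|\le C|\lambda|$, and $|y_c|\le C|s|$. Thus the second line of (5) is an operator of norm at most $C\epsilon$. The following quantities are at most $C\sqrt\epsilon$:

- in the first range, $|H|$ and $|W_\epsilon|$;
- in the second range, $|W_\epsilon|$ and $\|K_1(s)-K_1(0)\|$;
- in the third range, $|1-H|$, $|W_\epsilon-W|$, and $\|K_1(s)-K_1(0)\|$.

This proves (ii).

Regarding part (iii), let $\Lambda=1+\|K_1(0)^{-1}\|$. For $|s|\le1/(C\Lambda)$, the Lipschitz bound gives $\|K_1(s)^{-1}\|\le2\Lambda$. For $|s|\ge C$, the capacitor term dominates. In between, $\operatorname{Re}y_c\ge k_p|y_c|^2\ge|s|^2/C$, so the Hermitian part of $K_1(s)$ is at least $I/(C\Lambda^2)$. ∎

## IV. Analysis of the Singular Perturbation Threshold

The matrices $K_2$, $K_3$, and $M$ see the lines only at $s=0$. The next example is a connection between two buses that they cannot see.

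**Example 3 (A link that vanishes at the nominal frequency).** Join two terminals by a line of impedance $104+8(s+j)$. Join them also by a path of three lines, each of impedance $z=1+4(s+j)$, whose two interior buses carry unit load resistances. The transfer admittance of this cell is
$$f_{\rm cell}=\frac1{2z+102}+\frac1{z(z+1)(z+3)}=\frac{(z+6)(z^2-2z+17)}{(2z+102)\,z(z+1)(z+3)}.$$
It has a simple zero at $z=1+4j$, that is, at $s=0$.

Now cascade $r\ge2$ cells through $r-1$ buses with unit load resistances. We call the result a *null link*. It is symmetric, so its admittance matrix has the form
$$\begin{pmatrix}y_*(s)&-f(s)\\-f(s)&y_*(s)\end{pmatrix}.$$
Here $f$ equals $f_{\rm cell}^{\,r}$ divided by the determinant of the tridiagonal admittance block of the $r-1$ joining buses. That block has positive definite Hermitian part at $s=0$. Hence
$$f(s)=f_rs^r+O(s^{r+1}),\qquad f_r\ne0.$$

### A. Exponential Separation Is Sufficient

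**Theorem 4 (Sufficient separation).** Consider a $B$-regular network, possibly with different designs at different buses.

(i) If it has margin $\alpha$, then $\epsilon^*\ge C^{-N}$, where $C$ depends only on $B$ and $\alpha$.

(ii) If its strength is at least $2\Gamma$, then $\epsilon^*\ge1/C$, where $C$ depends only on $B$.

*Proof.* Suppose that $\Lambda\ge1$ bounds $\|K_2^{-1}\|$ and $\|K_3^{-1}\|$ on $\mathbb C_+$. Since $K_2(\infty)=K_1(0)$, it also bounds $\|K_1(0)^{-1}\|$. By Lemma 2, $K$ is invertible on $\mathbb C_+$ whenever $C\sqrt\epsilon\,\Lambda^2<1$. It remains to find $\Lambda$.

Regarding part (i), we use the Ostrowski–Taussky inequality [15, §7.8]: if a matrix has positive definite Hermitian part, then the modulus of its determinant is at least the determinant of that part. Apply it to the $N\times N$ nodal admittance matrix at $s=0$, including loads and capacitors. Its Hermitian part dominates the grounded Laplacian of a spanning tree, whose determinant is the product of $N$ line conductances. The load block has determinant of modulus at most $C^N$. Taking the Schur complement gives $|\det K_1(0)|\ge C^{-N}$.

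Each $H_k$ enters one column of $K_2$, and each $W_k$ enters one column of $K_3$. Thus $\det K_2$ and $\det K_3$ are rational of degree at most $3n$, with stable poles of modulus at most $C$. Also $\|K_2\|,\|K_3\|\le C$ on $\mathbb C_+$. Lemma 10 gives $|\det K_2|\ge C^{-N}$ on $\mathbb C_+$. Since $K_3(\infty)=K_2(0)$, it then gives $|\det K_3|\ge C^{-N}$. The inequality $\|K_i^{-1}\|\le\|K_i\|^{2n-1}/|\det K_i|$ allows $\Lambda=C^N$.

Regarding part (ii), let $\hat\sigma=\max|\sigma_k^\pm|$. Then $\hat\sigma\ge b_kV_k^2\ge B^{-3}$. On $\mathbb C_+$, both $K_2$ and $K_3$ are within $\sqrt2\,\Gamma\hat\sigma$ of $K_1(0)$. Their smallest singular values are therefore at least $(2-\sqrt2)B^{-3}$. ∎

### B. Exponential Separation Can Be Necessary

**Theorem 5 (Necessary separation).** Fix $\rho>1$, $\xi>0$, and an integer $r\ge2$. There is a constant $c_0>0$, depending only on these, with the following property. For every design there are constants $B,\alpha,\epsilon_0,c,n_0>0$ and, for each $n\ge n_0$, two $B$-regular networks $\Sigma_n$ and $\Sigma_n'$. Each has $n$ inverters of that design and $N\le2n+6r$, and the following hold.

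(i) The two networks have the same $\sigma$, $w$, and $v$, with $|v_k|=1$. Their admittance matrices satisfy $Y'(s)-Y(s)=O(s^r)$ as $s\to0$.

(ii) Both have loading at most $\xi$, margin $\alpha$, and strength at least $c_0\Gamma$. Moreover, $\|v-w\|_\infty\le\frac12\|w\|_\infty$, and every eigenvalue of $M$ has real part at most $-\alpha$.

(iii) $\Sigma_n$ is stable for every $0<\epsilon\le\epsilon_0$.

(iv) For every $\epsilon\in[\rho^{-n},\epsilon_0]$, the Jacobian of $\Sigma_n'$ has at least $cn$ eigenvalues with real part at least $c\epsilon$.

The idea is to choose the line angles so that, to leading order, rotating the current of one inverter changes the voltage angle of its successor but only the voltage magnitude of its predecessor. A PLL responds only to angles, so the chain becomes a one-way amplifier. A null link then closes the chain into a loop.

*Proof.* Choose $0<\vartheta<\min\{\xi/3,1/10\}$ so that $f_re^{j\vartheta}$ and $f_re^{2j\vartheta}$ are not real. Put $g=4\rho^r/\sin\vartheta$. Let $\psi_k=\vartheta$ for odd $k$ and $\psi_k=2\vartheta$ for even $k$.

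In this proof, the constants in $O(\cdot)$ depend only on $\rho,\xi,r$. The number $\eta>0$ is sufficiently small in terms of these. The design is fixed after $\eta$, then $\epsilon_0$ is chosen, and $n_0$ is chosen last.

*Step 1: construction.* We distinguish two cases.

| Case | Condition | $\kappa$ | $v_k$ | $a_k$ |
|---|---|---|---|---|
| resonant | $\Gamma<g/\eta^2$ | $\eta^3$ | $e^{j\psi_k}$ | $1$ |
| stiff | $\Gamma\ge g/\eta^2$ | $\eta$ | $1$ | $e^{-j\psi_k}$ |

Set $h=\kappa\Gamma/g$ and $\zeta=\kappa\min\{1,h\}$. Then $h\le\eta$ in the resonant case and $h\ge1/\eta$ in the stiff case. In both cases $a_k\bar v_k=e^{-j\psi_k}$.

We specify components by their admittances at $s=0$. The network $\Sigma_n$ has inverter buses $1,\dots,n$ and the following components.

- Buses $k$ and $k+1$ are joined by a line of admittance $y_{k,k+1}=y_{k+1,k}=\kappa hb\,a_k\bar v_{k+1}$. Its argument is $-\vartheta$ or $-2\vartheta$.
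- In the stiff case, bus $k$ feeds its own load through a line. The series admittance is $jb(a_k-1)=b\sin\psi_k-jb(1-\cos\psi_k)$.
- Each of buses $1$ and $n$ is joined to the grid bus by a null link, with all its admittances multiplied by $\zeta b$.
- Bus $k$ is joined to the grid bus by a line of admittance $y_{k0}$, defined next.

Since $f(0)=0$, a null link acts as a shunt at $s=0$. The total shunt admittance at bus $k$, including the capacitor, is
$$\beta_k=jba_k+\zeta b\,y_*(0)\,\mathbf 1_{k\in\{1,n\}}.$$
With sums over the neighbors of $k$ in the chain, define
$$i_k=\frac{\beta_k-\sum_ly_{kl}(v_l-1)}{1+jh(1-\bar v_k)},\qquad
y_{k0}=-jh\bar v_ki_k-\beta_k-\sum_ly_{kl}.\tag{6}$$
In both cases,
$$i_k=jba_k(1+O(\eta)),\qquad y_{k0}=-jba_k+hb\big(e^{-j\psi_k}+O(\eta)\big).$$
The term $-jba_k$ is negative imaginary in the resonant case and is $hb\,O(\eta)$ in the stiff case. So $y_{k0}$ is the admittance of a line.

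Rearranging (6) gives
$$i_k=\beta_kv_k+y_{k0}(v_k-1)+\sum_ly_{kl}(v_k-v_l).$$
This is the current balance at bus $k$, with $i_k$ the inductor current in the global frame. Hence $v$ solves the power-flow equation for the set-points $\sigma_k=\bar v_ki_k-jb$.

To obtain $\Sigma_n'$, replace the two null links by one null link of the same scale between buses $1$ and $n$. Then
$$Y'(s)-Y(s)=-\zeta bf(s)\,(e_1e_n^\top+e_ne_1^\top),\tag{7}$$
and the steady-state equations are unchanged. This proves part (i). The data at bus $k$ depend only on its parity and on whether it is the first, the last, or an interior bus. So finitely many component values occur, and both families are $B$-regular for a single $B$.

*Step 2: static estimates.* We have
$$\sigma_k^+=jb\big(e^{-j\psi_k}+O(\eta)\big),\qquad d_k:=\sigma_k^-/\sigma_k^+=1-2e^{j\psi_k}+O(\eta).$$
As a complex $n\times n$ matrix, $Q=[\sigma^+]^{-1}K_1(0)$ is tridiagonal, with off-diagonal entries $-y_{kl}v_l/i_k$. By (6),
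$$Q_{kk}=-jh,\quad Q_{k,k+1}=j\kappa h(1+O(\eta)),\quad Q_{k+1,k}=j\kappa h\big(e^{\pm j\vartheta}+O(\eta)\big).\tag{8}$$
Thus $K_1(0)=hb([e^{-j\psi}]+O(\eta))$ and $Y(0)=-jbI+hb([e^{-j\psi}]+O(\eta))$. The error bounds hold in both the Euclidean and the $\infty$-norm.

Since $|d_k|\le1.1$, the strength is at least $h/2\ge\eta^3\Gamma/(2g)$. We take $c_0=\eta^3/(2g)$.

Next,
$$\|Y(0)^{-1}\|_\infty\le\frac{1+O(\eta)}{b\max\{1,h\}},\qquad Y(0)(\mathbf 1-w)=(\beta_k-jb)_k.$$
In both cases this gives $\|w-\mathbf 1\|_\infty=O(\eta)$. Also $|\sigma_k|\le b(2\vartheta+O(\eta))$. Therefore the loading and $\|v-w\|_\infty$ are each at most $2\vartheta+O(\eta)$, as required.

In (4) we have $hb\,x=([e^{j\psi}]+O(\eta))\phi$. In the stiff case, it follows that $-\tau_s'M=I+O(\eta)$. In the resonant case, $-h\tau_s'M$ is within $O(\eta)$ of the block-diagonal map
$$\phi_k\mapsto-je^{j\psi_k}\phi_k+j(e^{-j\psi_k}-1)e^{-j\psi_k}\bar\phi_k.$$
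Each block has trace $2\sin\psi_k>0$ and determinant $1-|e^{-j\psi_k}-1|^2>0$, so its negative is Hurwitz. Only two different blocks occur. The sum of their quadratic Lyapunov functions over all buses tolerates an $O(\eta)$ perturbation, uniformly in $n$. This proves the claim about $M$.

*Step 3: the margin.* For a diagonal $2\times2$ matrix $S$, we call $(I\otimes S)[\sigma^+]^{-1}K(I\otimes S)$ the matrix $K$ *scaled by* $S$.

Scale $K_2$ by $S_2=h^{-1/2}\operatorname{diag}(\kappa^{-1/2},\kappa^{1/2})$, and put $m(\lambda)=gH(\lambda)/\Gamma$. By (8), the diagonal, subdiagonal, and superdiagonal blocks become
$$\mathsf D=\begin{pmatrix}0&1\\-1&-m\end{pmatrix},\qquad \mathsf L_k=\pm\sin\vartheta\,(E+O(\eta)),\qquad \mathsf U_k=O(\eta).\tag{9}$$
Since $\det\mathsf D=1$, Lemma 9 applies wherever $|m|\le2g$. This set contains a half-plane $\operatorname{Re}\lambda>-\alpha$, with $\alpha>0$ depending only on the design.

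For $K_3$, let $\operatorname{Re}\mu\ge-1/(2\tau_s')$, so that $\operatorname{Re}W\ge0$ and $|W|\le2$. In the stiff case, scale by $S_3=h^{-1/2}I$. The diagonal blocks are then within $O(\eta)$ of a rotation, and the other blocks are $O(\eta)$. So Lemma 9 applies.

In the resonant case, scale by $S_3=\operatorname{diag}(1/h,1)$. Since $\kappa/h\le g$, the subdiagonal blocks are $O(1)$ and the superdiagonal blocks are $O(\eta)$. The $k$th diagonal block is
$$\begin{pmatrix}W\operatorname{Re}d_k/h^2&1\\-1+W\operatorname{Im}d_k/h&-1\end{pmatrix}.$$
Its determinant is $1-W(\operatorname{Re}d_k+h\operatorname{Im}d_k)/h^2$. Because $\operatorname{Re}d_k+h\operatorname{Im}d_k\le-\frac12$ and $\operatorname{Re}W\ge0$, this has modulus at least $\max\{1,|W|/(2h^2)\}$. The inverse of the block is therefore $O(1)$, and Lemma 9 applies again. After decreasing $\alpha$ if necessary, part (ii) follows.

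*Step 4: stability of $\Sigma_n$.* By Step 2, $\|K_1(0)^{-1}\|\le2/(hb)$. Parts (ii) and (iii) of Lemma 2 then show that $K(s)$ is invertible for $s\in\mathbb C_+$ with $|s|\ge\sqrt\epsilon$, provided $\epsilon_0$ is small. The choice of $\epsilon_0$ does not depend on $n$.

In the other two ranges, scale $K$ by $S_2$ or $S_3$, respectively. Since $Y(s)$ is tridiagonal, $K$ is block tridiagonal. For small $\epsilon_0$, again independent of $n$, its scaled blocks are within $\eta$ of those in Step 3. Lemma 9 still applies, and part (iii) follows.

*Step 5: closing the loop.* Choose $\lambda_0$ with $\operatorname{Re}\lambda_0>0$ and $|m(\lambda_0)|\ge3g/4$. Since $m(\infty)=0$, there is also a closed disc $\Omega_0$ in the open right half-plane on which $|m|\le\eta$. Let $\Omega$ be an open disc that contains $\lambda_0$ and $\Omega_0$ and whose closure lies in the open right half-plane. For small $\epsilon_0$, the points $s=\epsilon\lambda$ with $\lambda\in\Omega$ lie in the middle range of Lemma 2.

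Let $K'$ be the matrix that Lemma 2 assigns to $\Sigma_n'$. By part (iii), the function
$$F(\lambda)=\det K'(\epsilon\lambda)/\det K(\epsilon\lambda)$$
is analytic on $\Omega$. It suffices to show that it has at least $cn$ zeros there.

Scale $K$ and $K'$ by $S_2$, and let $\mathsf R_{kl}$ be the blocks of the inverse of the scaled $K$. By (7), the scaled $K'$ has two additional blocks: $P$ in position $(1,n)$ and $P'$ in position $(n,1)$. Both tend to zero with $\epsilon$, uniformly in $n$ and $\lambda\in\Omega$. The block $P$ comes from the entry $-\zeta bf(s)v_n/i_1$. Hence, for small $\epsilon_0$,
$$P=p\,s^r(E+O(\eta)),\qquad p=-\frac{\zeta}{\kappa h}\operatorname{Im}(f_rv_n\bar a_1).$$
Since $v_n\bar a_1\in\{e^{j\vartheta},e^{2j\vartheta}\}$, the number $p$ is nonzero and takes at most two values as $n$ varies.

The matrix determinant lemma and a Schur complement give
$$F=\det\begin{pmatrix}I+P\mathsf R_{n1}&P\mathsf R_{nn}\\P'\mathsf R_{11}&I+P'\mathsf R_{1n}\end{pmatrix}=\omega\det(I+\Pi),$$
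where
$$X=I-P\mathsf R_{nn}(I+P'\mathsf R_{1n})^{-1}P'\mathsf R_{11},\quad
\omega=\det X\,\det(I+P'\mathsf R_{1n}),\quad \Pi=X^{-1}P\mathsf R_{n1}.$$
By Lemma 9, the blocks $\mathsf R_{11}$, $\mathsf R_{1n}$, and $\mathsf R_{nn}$ are $O(1)$. For small $\epsilon_0$ we thus have $\frac12\le|\omega|\le2$ and $X^{-1}=I+O(\eta)$. The product formula of Lemma 9 and (9) now yield
$$\Pi=\pm p\,s^r(\sin\vartheta)^{n-1}G_n\cdots G_1,\qquad G_k=G+O(\eta),\qquad
G=-E\mathsf D^{-1}=\begin{pmatrix}m&1\\0&0\end{pmatrix}.\tag{10}$$

We draw three estimates from (10). They hold for all large $n$, uniformly in $\epsilon\in[\rho^{-n},\epsilon_0]$.

(a) On $\Omega$ we have $|F|\le C^n$, with $C$ independent of $n$, because the factors $G_k$ are bounded.

(b) On $\Omega_0$ we have $\frac18\le|F|\le5$. Indeed, $G^2=mG$, so $\|G_{k+1}G_k\|=O(\eta)$ there. Hence $\|\Pi\|\le\frac12$ for large $n$.

(c) We have $|F(\lambda_0)|\ge2^n$. To see this, put $Z=\begin{pmatrix}1&-1/m\\0&1\end{pmatrix}$. At $\lambda_0$,
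$$G_k=mZ(E+\Delta_k)Z^{-1},$$
where the entries of $\Delta_k$ are $O(\eta)$ and hence at most $1/10$ in modulus. Each $E+\Delta_k$ preserves the cone $\{|x_2|\le|x_1|\}\subset\mathbb C^2$ and, on it, multiplies $|x_1|$ by at least $0.8$. Applying this to the powers of $G_n\cdots G_1$ shows that its spectral radius is at least $(0.8|m|)^n$. Since $|m|\sin\vartheta\ge3\rho^r$, one eigenvalue of $\Pi$ has modulus at least
$$|p|\,|\lambda_0|^r\epsilon^r(2.4\rho^r)^n\ge|p|\,|\lambda_0|^r\,2.4^n.$$
The other eigenvalue tends to zero, because $\det G_k=O(\eta)$. This proves (c).

*Step 6: counting the zeros.* We use the following compactness theorem [16, Theorem 4.1.9]. Consider subharmonic functions on a connected open set that are uniformly bounded above and do not tend to $-\infty$ locally uniformly. Then a subsequence converges in $L^1_{\rm loc}$ to a subharmonic function, and this limit dominates the pointwise upper limit of the subsequence.

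Suppose there were sequences $n\to\infty$ and $\epsilon_n\in[\rho^{-n},\epsilon_0]$ along which $F$ has $o(n)$ zeros in $\Omega$. The functions $\Phi_n=n^{-1}\log|F|$ are subharmonic. By (a) they are uniformly bounded above, and by (b) they tend to zero on $\Omega_0$. Let $\Phi$ be a limit given by the theorem.

The measure $\Delta\Phi_n$ is $2\pi/n$ times the counting measure of the zeros, so it tends to zero. Thus $\Phi$ is harmonic. It vanishes on $\Omega_0$, and hence on $\Omega$. But (c) gives $\Phi(\lambda_0)\ge\log2$, a contradiction.

So there is $c>0$ such that $F$ has at least $cn$ zeros in $\Omega$ for all large $n$ and all $\epsilon\in[\rho^{-n},\epsilon_0]$. Decreasing $c$ below $\inf_\Omega\operatorname{Re}\lambda$ proves part (iv). ∎

**Remark 6.**

1. Theorems 4 and 5 give $C^{-n}\le\epsilon^*(\Sigma_n')\le\rho^{-n}$ for large $n$. For the constants $B$ and $\alpha$ of Theorem 5, the worst threshold among $B$-regular networks with margin $\alpha$ and at most $N$ buses is therefore $e^{-\Theta(N)}$. We do not determine the best base for given $B$ and $\alpha$.
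2. The electrical layer does not degenerate either. By Lemma 2(iii), $\|K_1^{-1}\|$ is bounded on $\mathbb C_+$ uniformly in $n$ for both families.
3. The examples are not typical feeders. Every inverter has its own line to the grid bus, and the null link is exactly tuned. In the resonant case these lines nearly resonate with the filter capacitors. In the stiff case the PLL is lightly damped. Some restriction of this kind is unavoidable, since by Theorem 4(ii) the strength of any such example must be below $2\Gamma$.

### C. Corollaries

The first corollary concerns tests that refine the quasi-static network model by finitely many derivatives of the admittance.

**Corollary 7 (Corrections of fixed order).** Fix $r\ge2$. Consider a stability test whose inputs are $\epsilon$, $B$, the designs, $\sigma$, $v$, $w$, and the matrices
$$\frac{d^kY}{ds^k}(0),\qquad 0\le k<r.$$
Suppose that it never accepts an unstable network. Then, for $n\ge n_0$, it rejects the stable network $\Sigma_n$ for every $\epsilon\in[\rho^{-n},\epsilon_0]$.

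*Proof.* By Theorem 5(i), the test receives the same inputs from $\Sigma_n$ and $\Sigma_n'$. By Theorem 5(iv), it must reject $\Sigma_n'$. ∎

The second corollary shows that a size-independent threshold need not come with a size-independent transient bound.

**Corollary 8 (Transient growth).** There is $c'>0$ such that, for all $n\ge n_0$ and $0<\epsilon\le\epsilon_0$, the Hurwitz Jacobian of $\Sigma_n$ satisfies
$$\sup_{t\ge0}\|e^{t\mathcal A}\|\ge c'\epsilon\rho^n.$$

*Proof.* Inject additional currents $\iota$ at the inverter buses. The derivation of (5) then gives $K(s)x=[\bar v]\iota$. The input and output matrices of this system are bounded independently of $n$ and $\epsilon$. Taking the Laplace transform of $e^{t\mathcal A}$, we get
$$\|K(\epsilon\lambda_0)^{-1}\|\le\frac{C}{\epsilon\operatorname{Re}\lambda_0}\,\sup_{t\ge0}\|e^{t\mathcal A}\|.$$
On the other hand, $E\mathsf R_{n1}=\pm(\sin\vartheta)^{n-1}G_n\cdots G_1$ with factors of the form (10). The cone argument in Step 5 does not use the lower bound on $\epsilon$, and it gives $\|\mathsf R_{n1}\|\ge\rho^n$ at $\lambda_0$. Undoing the scaling costs a factor independent of $n$ and $\epsilon$. ∎

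## V. Conclusion

We studied how the singular perturbation threshold of a grid-following inverter network depends on its size. With bounded parameters and degrees and uniform margins, exponential separation is sufficient. For every design with a stable PLL, it is necessary on some lightly loaded networks that satisfy the condition of [1]. A certificate that scales better must use more than the eigenvalue margins of the reduced models, for example a bound on their resolvents or the strength condition of Theorem 4(ii). Whether exponential separation can be necessary on radial feeders remains open.

## Appendix: Auxiliary Results from Linear Algebra

**Lemma 9.** Consider a block tridiagonal matrix with diagonal blocks $\mathsf D_k$, blocks $\mathsf L_k$ in positions $(k+1,k)$, and blocks $\mathsf U_k$ in positions $(k,k+1)$. Suppose that $\Lambda\ge1$ and
$$\|\mathsf D_k^{-1}\|\le\Lambda,\qquad\|\mathsf L_k\|\le\Lambda,\qquad\|\mathsf U_k\|\le\nu\le\frac1{16\Lambda^3}.$$
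Then the matrix is invertible. The blocks of its inverse satisfy $\|\mathsf R_{kl}\|\le2\Lambda$ for $k\le l$, and
$$\mathsf R_{n1}=(-1)^{n-1}\mathsf S_n^{-1}\mathsf L_{n-1}\mathsf S_{n-1}^{-1}\cdots\mathsf L_1\mathsf S_1^{-1},\qquad\|\mathsf S_k-\mathsf D_k\|\le2\Lambda^2\nu.$$

*Proof.* Multiply block $(k,l)$ by $q^{l-k}$, where $q=4\Lambda^2$. This is a similarity, after which every off-diagonal block has norm at most $1/(4\Lambda)$. A Neumann series bounds the new inverse by $2\Lambda$. Hence $\|\mathsf R_{kl}\|\le2\Lambda q^{k-l}$.

The same argument applies to every leading principal block submatrix. The last diagonal block of its inverse is $\mathsf S_k^{-1}$, where $\mathsf S_1=\mathsf D_1$ and $\mathsf S_{k+1}=\mathsf D_{k+1}-\mathsf L_k\mathsf S_k^{-1}\mathsf U_k$ are the pivots of block elimination. So $\|\mathsf S_k^{-1}\|\le2\Lambda$, which gives the bound on $\mathsf S_k-\mathsf D_k$. Forward elimination gives the formula for $\mathsf R_{n1}$. ∎

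**Lemma 10.** Let
$$\chi(z)=\chi_\infty\prod_{i=1}^d\frac{z-z_i}{z-p_i},$$
where $\chi_\infty\ne0$, $\operatorname{Re}z_i\le-\alpha<0$, $\operatorname{Re}p_i<0$, and $|p_i|\le C$. There is $c>0$, depending only on $\alpha$ and $C$, such that $|\chi(z)|\ge c^d|\chi_\infty|^2/|\chi(1)|$ on $\mathbb C_+$.

*Proof.* For $z\in\mathbb C_+$ we have $|z-z_i|\ge\alpha$. Also $|1-z_i|\ge\max\{1,|z_i|\}$. Therefore
$$\frac{|z-z_i|}{|z-p_i|}\ge\frac{\alpha}{\alpha+C+|z_i|}\ge\frac{\alpha}{(\alpha+C+1)\,|1-z_i|}.$$
Multiply these inequalities and use $\prod_i|1-z_i|\le(1+C)^d|\chi(1)/\chi_\infty|$. ∎
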